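# Eight ninths is sharp for the dual affine scaling algorithm with three variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual affine scaling algorithm moves a fixed fraction $\lambda\in(0,1)$ of the way to the boundary at each iteration. We consider linear programs with full rank, a nonconstant objective, an interior point and an optimal solution, and we allow any degeneracy. Mascarenhas proved that with two variables the limit of the iterates is optimal for every $\lambda$. We find the safe fractions for every number of variables. With three variables, the limit is optimal for all programs and all interior starting points if and only if $\lambda\le 8/9$. With four or more, the condition is $\lambda\le 2/3$. The bound $8/9$ is sufficient in any dimension if the restrictions binding at the limit have rank at most three. Our counterexamples contain repeated restrictions.

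**key words.** affine scaling algorithm, step size, convergence, degeneracy.

## 1. Introduction

Let $\Pi$ be the linear program

$$\text{minimize } c^tx\qquad\text{subject to } A^tx\ge b,\tag{1.1}$$

with $n$ variables. Following [M1], we call $\Pi$ *acceptable* if $A$ has rank $n$, $c\neq0$, some point satisfies all restrictions strictly, and there is an optimal solution. Write $\xi=A^tx-b$, and let $[v]$ be the diagonal matrix with diagonal $v$. From an interior point $x^0$, the dual affine scaling algorithm iterates

$$x\mapsto x-\lambda d/\chi,\qquad d=(A[\xi]^{-2}A^t)^{-1}c,\qquad \chi=\max([\xi]^{-1}A^td).$$

We put $\kappa=1-\lambda$. For an acceptable program there is a constant $K$ such that

$$\|d\|\le K\,c^td\tag{1.2}$$

at every interior point, and so the iterates converge to a boundary point $\bar x$ ([M1, Lemma 1 and Theorem 1], [MTW]). The question is whether $\bar x$ is optimal.

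Mascarenhas [M1] proved that it is, for all $\lambda$, if $n=2$ or if the restrictions binding at $\bar x$ are linearly independent. Tsuchiya and Muramatsu [TM] proved optimality for all programs when $\lambda\le2/3$; see also [MTW]. Saigal [S] raised this bound to $2q/(3q-1)$, where $q$ is the number of binding restrictions. His bound tends to $2/3$ as $q$ grows, even when $n=3$. Hall and Vanderbei [HV] showed that $2/3$ is sharp for the convergence of the dual estimates. The iterates themselves can converge to a nonoptimal vertex for $n=3$ and $\lambda=0.999$ [M2], and Terlaky and Tsuchiya [TT] obtained failure for all $\lambda$ above approximately $0.91071$.

We give the exact answer in each dimension.

**Theorem 1.** *Let $\lambda_1=\lambda_2=1$, $\lambda_3=8/9$, and $\lambda_n=2/3$ for $n\ge4$. Let $\lambda\in(0,1)$. The limit $\bar x$ is optimal for every acceptable program with $n$ variables and every interior $x^0$ if and only if $\lambda\le\lambda_n$.*

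Theorem 1 follows from the known positive results and the next three theorems.

**Theorem 2.** *If $\Pi$ is acceptable, $x^0$ is interior, $0<\lambda\le8/9$, and the restrictions binding at $\bar x$ have rank at most three, then $\bar x$ is in the relative interior of the optimal face.*

**Theorem 3.** *For every $\lambda\in(8/9,1)$ there are an acceptable program with three variables and an interior $x^0$ for which $\bar x$ is not optimal.*

**Theorem 4.** *For every $\lambda\in(2/3,1)$ and $n\ge4$ there are an acceptable program with $n$ variables and an interior $x^0$ for which $\bar x$ is not optimal.*

The programs in Theorems 3 and 4 depend on $\lambda$ and repeat some restrictions many times.

Near $\bar x$, the algorithm is a Newton method for a logarithmic barrier in disguise. This point of view, and the use of a local potential function, come from Tsuchiya and his coauthors [T, TM, TT]. We need it in the following form. Given a subspace $V$ and a positive vector $u$, let $N=N(u)$ be the orthogonal projection of $\mathbf 1=(1,\dots,1)^t$ onto $[u]^{-1}V$, and put

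$$\omega=-\min N,\qquad \tau=\frac{\lambda}{\kappa+\omega},\qquad T(u)=u+\tau[u]N.\tag{1.3}$$

**Lemma 1.** *Let $\Pi$ be acceptable, and let the set $I$ of restrictions binding at $\bar x$ have rank $r$. Suppose that $\bar x$ is not in the relative interior of the optimal face. Then there is a subspace $V\subset\mathbb R^I$ of dimension $r-1$ that contains a vector $h\ge0$, $h\ne0$. Moreover, some translate of $V$ contains a nonempty compact set $\Omega$ of positive vectors such that $\kappa+\omega>0$ on $\Omega$ and $T(\Omega)\subset\Omega$.*

For $\lambda>2/3$ the potential $\sum\log u_i$ need not increase from one iterate to the next. Our main idea is to maximize it over the segments that join the iterates. When $V$ is a plane, the steps after the maximizing segment are trapped in a strip where they always advance along $h$, and this contradicts compactness.

Section 2 proves Lemma 1. Sections 3, 4 and 5 prove Theorems 2, 3 and 4.

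## 2. The iteration near the limit

**Proof of Lemma 1.** Translate so that $\bar x=0$. Then $z_k=c^tx^k$ decreases strictly to $0$. Summing (1.2) over the steps gives $\|x^k\|\le Kz_k$, so the vectors $u^k=\xi^k_I/z_k$ are bounded. Since $\chi^2\le c^td$, we have $z_k\ge\lambda c^td^k/\chi^k\ge\lambda\sqrt{c^td^k}$. Hence $d^k=O(z_k^2)$.

The vectors $y^k=[\xi^k]^{-2}A^td^k$ satisfy $Ay^k=c$, and their entries outside $I$ are $O(z_k^2)$. They are bounded, by Dikin's lemma that $(ADA^t)^{-1}AD$ is bounded over all positive diagonal matrices $D$ [VL]. Thus $c$ is in the range of $A_I$, and $\ell(A_I^tx)=c^tx$ defines a linear form on $W=\operatorname{range}A_I^t$. Let $V=\ker\ell$. It has dimension $r-1$, and $\ell(u^k)=1$.

Suppose that $V$ contains no $h\geq0$, $h\ne0$. Then $\ell(v)>0$ for every nonzero $v\ge0$ in $W$, because otherwise $v-\ell(v)u^0$ would be such an $h$. So every feasible $x$ has $c^tx\ge0$, with equality exactly when $A_I^tx=0$. This puts $\bar x$ in the relative interior of the optimal face. Therefore $h$ exists.

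Let $w^k=[\xi^k]y^k/z_k$. For $i\in I$,

$$u_i^{k+1}=u_i^k\,\frac{1-\lambda w_i^k/\max w^k}{1-\theta_k},\qquad \theta_k=1-\frac{z_{k+1}}{z_k}=\frac{\lambda\|w^k\|^2}{\max w^k}.\tag{2.1}$$

The entries of $w^k$ outside $I$ tend to $0$, and the sum of those in $I$ tends to $1$. Hence $\max w^k$ and $\theta_k$ stay away from $0$. Since $w_i^k=u_i^ky_i^k$ for $i\in I$, (2.1) shows that $u_i^k$ increases whenever it is small enough. Also $u_i^{k+1}\ge\kappa u_i^k$. Thus the entries of $u^k$ stay away from $0$, and so does $1-\theta_k\ge\kappa u_i^k/u_i^{k+1}$.

Let $\Omega$ be the set of limit points of $u^k$. Given $u\in\Omega$, take a subsequence with $u^k\to u$ and $y_I^k\to y$, and put $w=[u]y$. Then $y^tv=\ell(v)$ on $W$, and $[u]w=\lim A_I^td^k/z_k^2\in W$. It follows that $w$ is orthogonal to $[u]^{-1}V$ and that $u-[u]w/\|w\|^2\in V$. Hence $N(u)=\mathbf 1-w/\|w\|^2$. Along the subsequence, $\theta_k\to\lambda/(1+\omega)<1$, so $\kappa+\omega>0$. The limit of (2.1) is $T(u)$, so $T(u)\in\Omega$. •

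## 3. Convergence for three variables

In this section, products, quotients and functions of vectors act componentwise, and $\sum$ adds the components. The program itself plays no further role, so we reuse its letters.

**Proof of Theorem 2.** Suppose the conclusion fails, and take $V,h,\Omega$ from Lemma 1. Let $G(u)=\sum\log u$. By the definition of $N$,

$$\sum v(1-N)=0\qquad\text{for all } v\in[u]^{-1}V.\tag{3.1}$$

The choices $v=h/u$ and $v=N$ give $\sum N=\|N\|^2>0$. With $\delta=\tau\omega$, (1.3) gives

$$1-\delta=\kappa(1+\tau),\qquad \tau+\delta=\lambda(1+\tau).\tag{3.2}$$

Write $\log(1-x)=-x-\phi(x)x^2$, where $\phi(x)=\int_0^1\sigma(1-\sigma x)^{-1}d\sigma$. The function $\phi$ is increasing and convex on $(-\infty,1)$, with $\phi(0)=1/2$, and $\phi(x)\le1/(2-2x)$ on $[0,1)$. So if $N\ge-k$, with $k,t\ge0$ and $tk<1$, then

$$G(u+tuN)-G(u)\ge\Big(t-\frac{t^2}{2-2tk}\Big)\|N\|^2.\tag{3.3}$$

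The known cases follow at once. We have $G(Tu)>G(u)$ if $N\ge0$, which always holds when $\dim V=1$. The same is true if $\omega>0$ and $\lambda\le2/3$, by (3.3), because then $\tau\le2-3\delta$. But $G$ has a maximum on $\Omega$. We may therefore assume

$$\dim V=2,\qquad 2<\Lambda:=\lambda/\kappa\le8.$$

*The extremal step.* Let $\Sigma$ be the union of the segments from $u$ to $Tu$, for $u\in\Omega$. This set is compact. A maximizer of $G$ on $\Sigma$ is not in $\Omega$, since $G$ increases at the start of each segment. So it is interior to a segment from some $u^0\in\Omega$ to $w=Tu^0$. Rescale the coordinates so that the maximizer is $\mathbf 1$. Then

$$G\le0\text{ on }\Sigma,\qquad \mathbf 1=u^0+(w-u^0)/Z\quad\text{for some } Z>1 .$$

The vector $a=w-\mathbf 1$ is nonzero and $\sum a=0$, so $a$ and $h$ form a basis of $V$. Also $u^0=(Z-w)/(Z-1)$, so $w<Z$.

From now on, $\tau$ and $\delta$ refer to the step from $u^0$. The vector $e=\tau N(u^0)$ satisfies $\sum e=\sum e^2/\tau$, and

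$$e=\frac{Za}{Z-w}=\frac Z{Z-1}\Big(a+\frac{a^2}{Z-w}\Big).$$

Together with $\sum a=0$, this yields

$$\sum\frac{a^2(w-\bar w)}{(Z-w)^2}=0,\qquad\text{where}\quad \bar w=Z\Big(1-\frac{Z-1}\tau\Big).$$

The function $(Z-w)^2/w^j$ is strictly decreasing on $(0,Z)$, and $a$ has entries of both signs. Comparing this function with its value at $\bar w$, we get

$$\sum a^2(w-\bar w)/w^j<0\qquad(j=0,1,2).\tag{3.4}$$

Some $i$ has $w_i\le\bar w$, that is, $u_i^0\ge Z/\tau$. For this $i$, $1=u_i^0(1+e_i/Z)\ge(Z-\delta)/\tau$. Moreover $\delta>0$, since $a$ has a negative entry. By (3.2),

$$\tau<\Lambda,\qquad Z\le\lambda(1+\tau)<\Lambda.\tag{3.5}$$

Let $v_*=\max(-a/w)$. As $-a/w=(1-1/Z)(u^0/w-1)$,

$$v_*=\Big(1-\frac1Z\Big)\frac{\Lambda-\tau}{1+\tau}\le\Big(1-\frac1Z\Big)\Big(\frac\Lambda Z-1\Big)\le\frac{(\Lambda-1)^2}{4\Lambda}.\tag{3.6}$$

*The trap.* Give the point $\mathbf 1+xa+yh$ the coordinates $(x,y)$. Let $\Omega'$ be the set of points of $\Omega$ with $0\le x\le1/\Lambda$ and $y\ge0$.

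**Lemma 2.** *$Tw\in\Omega'$.*

**Lemma 3.** *If $u\in\Omega'$, then $Tu\in\Omega'$, and $Tu$ has a larger coordinate $y$ than $u$.*

By these lemmas, $\Omega'$ is a nonempty compact set on which $y$ has no maximum. This contradiction proves Theorem 2. •

Both lemmas use the following remarks. At a point $u\in\Omega$ with $x>0$ and $y\ge0$, put

$$v=-xa/u,\quad p=h/u,\quad S=\sum v,\quad Q=\sum v^2,\quad N=\alpha v+q,\quad q=\beta p .$$

By (3.1), $\beta\,\big(Q\|p\|^2-(v^tp)^2\big)=\sum p\,(Q-Sv)$. Hence

$$S>0\ \text{ and }\ S\max v<Q\quad\Longrightarrow\quad\beta>0.\tag{3.7}$$

If $\alpha>0$ and $\beta>0$, the step decreases $x$ and increases $y$. The new $x$ is still positive, because $G>0$ at the points $(0,y)$ with $y>0$, and so $\Sigma$ avoids them.

**Proof of Lemma 2.** At $w$ we have $v=1/w-1$, $S=\sum a^2/w>0$ and $Q=\sum a^2/w^2$. Let $\tau_1$ be the step length (1.3) at $w$. Define

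$$\bar v=\Big(1-\frac1Z\Big)\frac{8-\tau}{1+\tau},\qquad \eta=\bar v\bar w,\qquad s=v/\bar v .$$

Then $v_*\le\Lambda\bar v/8$, so $s\le1$. The computation in (3.6) gives $\bar v\le49/32$. The constant $8/9$ comes from the inequality

$$\eta=(Z-1)\Big(1-\frac{Z-1}\tau\Big)\frac{8-\tau}{1+\tau}\le\frac{\tau(8-\tau)}{4(1+\tau)}=1-\frac{(\tau-2)^2}{4(1+\tau)}\le1.\tag{3.8}$$

By (3.4) with $j=2$, $\bar vS<\eta Q\le Q$. Thus $\beta>0$ and $\sum s^2>\sum s$.

To show that $\alpha>0$ we need two estimates, proved at the end of this section. Write $s_+=\max(s,0)$.

**Lemma 4.** *The number $g=-G(w)>0$ satisfies*

$$g\le0.6\sum s,\qquad g\le0.88\sum(2s^2-s-s_+^3).\tag{3.9}$$

**Lemma 5.** *Let $s\le1$ and $q\ge0$ be vectors, let $k\ge0$, and let $N=q-ks$. Suppose that $\sum s(1-N)=\sum q(1-N)=0$, that $\sum s^2\ge\sum s$, and that $g>0$ satisfies (3.9). Then $\sum\log(1+tN)>g$ for $t=\min\{1,8/(1+9k)\}$.*

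Suppose $\alpha\le0$, and let $k=-\alpha\bar v$. Then $N\ge-k\Lambda/8$. By convexity in $\Lambda\in[2,8]$,

$$\frac1{\tau_1}\le\frac1\Lambda+\frac{(1+\Lambda)k}8\le\max\Big\{\frac{4+3k}8,\frac{1+9k}8\Big\}\le\max\Big\{1,\frac{1+9k}8\Big\}.$$

So the $t$ of Lemma 5 is at most $\tau_1$, and $w+twN$ is a point of $\Sigma$ with $G>0$. This is impossible. Hence $\alpha>0$, and $Tw$ has coordinates $x\in(0,1)$ and $y>0$.

It remains to exclude $x\ge1/\Lambda$. Assume this, and let $f=1-x=\tau_1\alpha$. We have $N\ge-\alpha(1-1/Z)$, and (3.6) gives $\kappa v_*+1-1/Z\le\lambda(1-Z^{-2})<\lambda$. So (1.3) gives $\lambda\le\kappa\tau_1+f(\lambda-\kappa v_*)$, that is,

$$\tau_1\ge\Lambda x+fv_*\ge1+fv_*.$$

Put $t'=\tau_1/(1+fv_*)\ge1$. We claim that

$$\log(1+t')>xv_*.\tag{3.10}$$

This is clear if $xv_*<\log2$. Otherwise $fv_*<1$. Since $v_*\le\Lambda/5$ by (3.6), we then have $t'\ge\frac52xv_*$. Now (3.10) follows from $\log(1+\frac52\sigma)>\sigma$ for $0<\sigma\le1.6$.

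Since $1+fv\le\tau_1$,

$$\log\frac{1+fv}{1+v}\ge-\frac{xv}{1+fv}=-xv+\frac{xfv^2}{1+fv}\ge-xv(1-\alpha v).$$

Also $Tw=(1+fv+\tau_1q)/(1+v)$, and $\sum v(1-\alpha v)=\sum vq$ by (3.1). Therefore

$$G(Tw)\ge\sum\log(1+t'q)-x\sum vq.$$

If $\sum vq\le0$, the right side is positive. If $\sum vq>0$, then $\sum q^2=\sum q-\alpha\sum vq<\sum q$. The function $\log(1+t'\sigma)/\sigma$ is convex and decreasing, so Jensen's inequality with weights $q$ gives

$$\sum\log(1+t'q)\ge\log(1+t')\sum q>x\sum vq,$$

by (3.10). In both cases $G(Tw)>0$, a contradiction. •

**Proof of Lemma 3.** Let $u\in\Omega'$. Then $x>0$, since $G(u)\le0$ and $u\ne\mathbf 1$. Put $a'=xa$. By (3.5) and (3.6),

$$-\frac18\le-\frac{(\Lambda-1)^2}{\Lambda(\Lambda+1)^2}\le a'\le\frac{\Lambda-1}\Lambda\le\frac78 .$$

As $u\ge1+a'$, we get $v\le1/7$. Moreover,

$$0\le-G(u)<\sum(1/u-1)=S-y\sum p\le S.$$

For scalars $a'\in[-1/8,7/8]$ and $u\ge1+a'$, we claim that

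$$E=\frac{5a'^2}{u^2}+\frac{a'}u-\frac{15}8a'+\frac78\log u\ge0 .$$

With $\sigma=a'/u$ we have $u\,\partial E/\partial u=\frac78-\sigma-10\sigma^2$, whose roots are $-7/20$ and $1/4$.

- If $a'\le1/3$, the minimum is at $u=1+a'$. There $E=a'^2\big(5/u^2-1/u-\frac78\phi(-a')\big)\ge0$, because $5/u^2-1/u>2$ and $\phi(-a')<1$.
- If $a'\ge1/3$, the minimum is at $u=4a'$. There $E=\frac9{16}-\frac{15}8a'+\frac78\log4a'$. This is concave in $a'$ and exceeds $0.01$ at $1/3$ and at $7/8$.

Summing the claim over the components gives $S\le5Q+\frac78G(u)\le5Q$. By (3.7), $\beta>0$.

Suppose $\alpha\le0$, and let $k=|\alpha|/7$, so that $N\ge-k$. By (3.1), $\sum q\ge7\sum vq=7(S+|\alpha|Q)$. Hence

$$\|N\|^2=\sum q-|\alpha|S\ge\big(7+\tfrac25|\alpha|\big)S>2(1+k)S.$$

The step length at $u$ is at least $t=1/(1+2k)$. At this $t$, (3.3) shows that $G$ has increased by at least $\|N\|^2/(2+2k)>S>-G(u)$. This is impossible. So $\alpha>0$, and the remark after (3.7) completes the proof. •

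**Proof of Lemma 4.** We first sharpen (3.8):

$$\bar v\ge5/4\quad\Longrightarrow\quad\eta\le\bar v\,(2.55-1.4\,\bar v).\tag{3.11}$$

Indeed, $\bar v\ge5/4$ forces $\tau<3$, so $Z<32/9$ by (3.5). Let $\mu=32/27$. The Cauchy–Schwarz inequality gives $9\mu^2/(1+\tau)\le(3\mu-Z)^2+Z^2/\tau$. Therefore

$$\bar w+\mu^2\bar v\le Z+\frac{Z-1}Z\big((3\mu-Z)^2-\mu^2\big)=\frac{1856}{729}+\frac{(Z-\frac{16}9)^2(Z-\frac{32}9)}Z<2.55 .$$

Since $\mu^2>1.4$, (3.11) follows.

Next, for every scalar $w>0$,

$$w-1-\log w\le(w-1)^2\Big(\frac5{18}+\frac1{4w}\Big).$$

The right side minus the left side has derivative $(w-1)(5w-3)(4w-3)/(36w^2)$. Its local minima are $0$ at $w=1$ and $23/45-\log(5/3)>0$ at $w=3/5$. This proves the inequality. Since $\sum a=0$, we obtain

$$g\le\frac5{18}\sum a^2+\frac S4=\sum a^2\Big(\frac{19}{36}+\frac v4\Big).\tag{3.12}$$

By (3.4) with $j=1$, $\sum a^2\le\bar wS$. So $g\le(5\eta/18+\bar v/4)\sum s$. The coefficient is at most $5/18+5/16<0.6$. For $\bar v\le5/4$ this follows from (3.8). For larger $\bar v$, use that (3.11) gives $\eta\le1-0.95(\bar v-5/4)$. This proves the first bound in (3.9).

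For the second, put $b=1/\bar v\ge32/49$ and $Y=b/w=b+s$. Then $s^2=a^2Y^2$ and $\sum s=\sum a^2Y$. By (3.4) with $j=0$, $\sum a^2(1/Y-\eta)\le0$. In view of (3.12), it suffices to show that

$$P(s)=0.88\big(Y^2(2-s_+)-Y\big)-\frac{19}{36}-\frac{\bar vs}4+\frac23\Big(\frac1Y-\eta\Big)\ge0$$

for scalars $-b<s\le1$.

If $s\le0$, we use $\eta\le1$ and $1/Y\ge3-9Y/4$. They give $P\ge1.76Y^2-2.38Y+29/36$, a quadratic with negative discriminant.

If $0\le s\le1$, expansion gives $P(s)=(1-s)(P(0)+C)+sP(1)$, where

$$C=0.88\,s(2b-1+s)-\frac2{3b(1+b)}\cdot\frac s{b+s}.$$

We have $s/(b+s)\le s+(1-\sqrt{32/49})^2\le s+0.037$. Hence

$$C\ge0.88s^2+0.269s-0.618(s+0.037)>-0.06.$$

It remains to check that $P(0)\ge0.06$ and $P(1)\ge0$, where

$$P(0)=0.88(2b^2-b)-\tfrac{19}{36}+\tfrac23(\bar v-\eta),$$

$$P(1)=0.88(b^2+b)-\tfrac{19}{36}-\tfrac{\bar v}4+\tfrac23\big(\tfrac1{1+b}-\eta\big).$$

For $\bar v\in[5/4,49/32]$, replace $\eta$ by its bound in (3.11). Both expressions become convex functions of $\bar v$. The first exceeds $0.061$ at $5/4$ and has positive derivative there. The second equals $0.025$ at $3/2$ and has derivative in $(0,0.05)$ there. Their tangent lines give the required bounds.

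For $\bar v\le5/4$, replace $\eta$ by $1$. Both expressions then increase with $b\ge4/5$, and at $b=4/5$ they agree with the previous ones. •

**Proof of Lemma 5.** Let $\epsilon=tk<8/9$, and put

$$\Gamma=t-\phi(\epsilon)t^2,\qquad J=\epsilon^2\big(\phi(\epsilon)-\tfrac12\big),$$

$$R(x)=\log(1+tx)-tx+\phi(\epsilon)t^2x^2=t^2x^2\big(\phi(\epsilon)-\phi(-tx)\big).$$

The hypotheses give $\sum N=\sum N^2$, so $\sum\log(1+tN)=\Gamma\sum N+\sum R(N)$.

Let $r(x)=R(x)/(x+k)$ for $x>0$, and $r(x)=0$ for $x\le0$. Since $R(-k)=0$, for $x>0$ we have $r(x)=\int_0^1R'(-k+\sigma(x+k))\,d\sigma$, and $R'$ is convex. As $r\ge0$ and $r(0+)=0$, the function $r$ is convex and nondecreasing on $\mathbb R$. Since $\sum qN=\sum q$, Jensen's inequality gives $\sum q\,r(N)\ge r(1)\sum q$.

Put $\Gamma'=\Gamma+r(1)$ and $B=k\Gamma'$. These are nonnegative, because $\phi(8/9)<1+\log2$ and

$$(1+k)\Gamma'=\epsilon-t\epsilon\phi(\epsilon)+\log(1+t)\ge t\epsilon\big(1-\phi(\epsilon)+\log2\big).$$

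Now use $\sum N=\sum q-k\sum s$ and $\sum qs=\sum s+k\sum s^2$. We get

$$\sum\log(1+tN)\ge\log(1+t)\sum s+B\sum(s^2-s)+\sum X,\tag{3.13}$$

where $X=R(N)-q\,r(N)+\Gamma'q(1-s)$. In each component,

$$X\ge\min\{B,J\}\,s^2(1-s_+).\tag{3.14}$$

There are three cases.

- If $N\ge0$ and $s\ge0$, then $R(N)-qr(N)=k(1-s)r(N)\ge0$ and $q\ge ks$. So $X\ge Bs(1-s)$.
- If $s<0$, then $N\ge-ks\ge0$. So $X\ge k(1-s)r(-ks)=R(-ks)\ge Js^2$.
- If $N<0$, write $N=-k\sigma$ with $0<\sigma\le s$. Convexity of $\phi$ gives $X\ge J\sigma^2(1-\sigma)+B(s-\sigma)(1-s)$. Then (3.14) follows from
$$\sigma^2(1-\sigma)+(s-\sigma)(1-s)-s^2(1-s)=(s-\sigma)\big((1-s)^2-\sigma(1-s)+\sigma^2\big)\ge0.$$

If $t=1$, the right side of (3.13) is at least $\log2\sum s>g$.

If $t<1$, then $\epsilon=(8-t)/9$. With $\rho=t/(1+t)\le1/2$,

$$B=\epsilon+\log(1+t)-\tfrac98\rho\log9,\qquad J=\log9-\log(1+t)-\epsilon-\epsilon^2/2 .$$

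From $2\epsilon+\epsilon^2/2\le\log 9-0.3t$ and $2\log(1+t)\le t+\rho$ we get $J-B\ge1.47\rho-0.7t\ge0$. So (3.9), (3.13) and (3.14) give

$$\sum\log(1+tN)\ge\frac g{0.88}\Big(B+\frac{22}{15}\log(1+t)\Big).$$

Finally, $\log(1+t)\ge\rho+\rho^2/2$ and $t\le\rho+2\rho^2$. Hence the term in parentheses is at least $8/9-0.12\rho+\rho^2>0.88$. •

## 4. Failure for three variables

As in [M2, TT], we look for iterates of a homogeneous program ($b=0$) that repeat up to a contraction. Our examples are driven by an oscillation of period two, as in [HV]. Between the long steps of this oscillation we insert many very short steps.

It is enough to find a homogeneous program of full rank, with a feasible ray of negative cost, whose iterates converge to $0$. Indeed, add the restriction $c^tx\ge-C$. By the Sherman–Morrison formula, this only multiplies $d$ by a positive number. Since $c^tx^k$ decreases to $0$, the new restriction never limits a step if $C$ is large. The new program is acceptable and has the same iterates, and $0$ is not optimal.

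We use two elementary facts. First, $-d$ minimizes $\frac12\|[\xi]^{-1}A^t\Delta\|^2+c^t\Delta$ over $\Delta$. Second, for $R>3$ the map $F(v)=Rv(1-v)$ exchanges two points $v_1<v_2$ of $(0,1)$, and

$$v_1+v_2=\frac{R+1}R,\qquad v_1v_2=\frac{R+1}{R^2},\qquad(1-v_1)(1-v_2)=\frac1{R^2}.\tag{4.1}$$

**Proof of Theorem 3.** Take $R=\kappa^{-1/2}$, which exceeds $3$ because $\lambda>8/9$. Let $\theta=(v_1/v_2)^2$. Let $M$ be a large integer, $\mu=1/M$, and $\ell(x)=x_1-\theta x_2+\mu x_3$. The program is

$$\text{minimize } M^2(x_1+x_2)-\mu x_3\qquad\text{subject to } x_1\ge0,\ x_2\ge0,\ \ell(x)\ge0,\ x_3\ge0,$$

where the four restrictions appear $M^2$, $M^2$, $M$ and $1$ times. The direction $\Delta=-d$ is

$$\Delta=\big(-x_1^2(1-\mu H),\ -x_2^2(1+\mu\theta H),\ x_3^2(H+\mu)\big),$$

$$H=-\frac{\ell(\Delta)}{\ell(x)^2}=\frac{x_1^2-\theta x_2^2-\mu^2x_3^2}{\ell(x)^2+\mu(x_1^2+\theta^2x_2^2+x_3^2)}.$$

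We first put $\mu=0$ in these formulas. Then $H$ depends only on $x_1/x_2$, and it vanishes with positive derivative at $v_1/v_2$.

Let $\ell^*=v_1-\theta v_2>0$ and $\sigma^*=\ell^*/(\lambda\kappa)$. Take parameters in the rectangle $|t-1|\le\epsilon$, $\sigma^*/2\le\sigma\le2\sigma^*$, with $\epsilon$ small. Let $L$ be a large integer.

*Two long steps.* Let $x^{(0)}=(x_1,v_2,\sigma\kappa^{-L})$, where $x_1$ is the solution near $v_1$ of $t\Delta_3=-\lambda x_3$. Put

$$x^{(1)}=x^{(0)}+t\Delta(x^{(0)}),\qquad x^{(2)}=x^{(1)}+t'\Delta(x^{(1)}),\qquad t'=\frac{\lambda}{\ell(x^{(1)})H(x^{(1)})}.$$

The first step multiplies $x_3$ by $\kappa$, and the second multiplies $\ell$ by $\kappa$.

*The short steps before them.* For $k=1,\dots,L$, we define $x^{(-k)}$ and $t_k>0$ by

$$x^{(-k)}+t_k\Delta(x^{(-k)})=x^{(1-k)},\qquad\kappa x_3^{(-k)}=x_3^{(1-k)}.$$

Suppose that the first two coordinates of $x^{(1-k)}$ are near $(v_1,v_2)$ and that $H<0$ there. For small $t_k\geq0$, the first two equations determine $x_1$ and $x_2$, with $d\log x_i/dt_k=x_i/(1-2t_kx_i)$. Thus $-H$ increases with $t_k$, at a rate bounded below by a constant $\gamma>0$, and $-t_kH\ge\gamma t_k^2$.

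The remaining equation is $-t_kH=\lambda\kappa^{L+k}/\sigma$. It therefore has a unique small positive root, which is simple and is $O(\kappa^{(L+k)/2})$. These bounds have sum $O(\kappa^{L/2})$. By induction, all the points are defined, and their first two coordinates are within $O(\kappa^{L/2})$ of $(v_1,v_2)$.

*Closing the cycle.* Let $\rho_i=x_i^{(2)}/x_i^{(-L)}$. As $L\to\infty$ these ratios converge uniformly on the rectangle. In the limit, $x_i^{(1)}=v_i-tv_i^2$ for $i=1,2$, and $\ell(x^{(1)})=\ell^*$. So $\rho_1$ and $\rho_2$ depend only on $t$, and

$$v_1\rho_1-\theta v_2\rho_2=\kappa\ell^*,\qquad\rho_3=\kappa\sigma/\sigma^*.\tag{4.2}$$

At $t=1$ we have $(x_1^{(1)},x_2^{(1)})=(v_2,v_1)/R$, $t'=R$ and $\rho_1=\rho_2=\kappa$.

The derivative of $\rho_1-\rho_2$ at $t=1$ is not zero. Otherwise, by (4.2), both derivatives would vanish, which means

$$v_1^2(2v_2-1)=\frac{v_2^2}{R^2}\frac{dt'}{dt},\qquad v_2^2(2v_1-1)=\frac{v_1^2}{R^2}\frac{dt'}{dt}.$$

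These equations are incompatible, since (4.1) gives

$$\frac{2v_1-1}{v_1^4}-\frac{2v_2-1}{v_2^4}=\Big(\frac1{v_1}-\frac1{v_2}\Big)\frac{R^3(3-R)}{R+1}\ne0 .$$

Fix $\epsilon$ small and then $L$ large. Then $\rho_1-\rho_2$ has strictly opposite signs on the sides $t=1\pm\epsilon$ of the rectangle, and $\rho_3-\rho_2$ has strictly opposite signs on the other two sides. Also $0<\rho_2<1$.

In each step one of $x_3,\ell$ is multiplied by exactly $\kappa$. Every other slack is multiplied by more than $\kappa$: its factor exceeds $1$, or is close to $1$, $1-v_1$ or $1-v_2$, and these exceed $\kappa$ by (4.1).

All the points were defined by equations with nonsingular Jacobian. For this fixed $L$, the construction therefore extends continuously to small $\mu=1/M>0$, uniformly on the rectangle, and the strict inequalities persist. The Poincaré–Miranda theorem gives parameters with $\rho_1=\rho_2=\rho_3=\rho\in(0,1)$. For these, $x^{(-L)},\dots,x^{(2)}$ are consecutive iterates of the algorithm, and $x^{(2)}=\rho\,x^{(-L)}$. By homogeneity the iterates converge to $0$, while $(0,0,1)$ is a feasible ray of negative cost. •

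## 5. Failure for four variables

**Proof of Theorem 4.** It suffices to treat $n=4$. Further variables can be given zero cost, the bounds $\pm1$ and the initial value $0$, and then they never move.

Let $\varepsilon$ be the reciprocal of a large integer, and let $\theta$ be a parameter. The variables are $x_1,\dots,x_4$, and $x_5$ is the linear form defined by

$$x_3-\theta(x_1+x_2)=\varepsilon^2(x_5-x_4).\tag{5.1}$$

We minimize $\varepsilon^{-5}(x_1+x_2+x_3)-x_4$ subject to $x_1,\dots,x_5\ge0$, where each of the first three restrictions appears $\varepsilon^{-5}$ times. The ray $(0,0,0,1)$ is feasible and has negative cost.

Let $\gamma=(-\theta,-\theta,1)$, and consider the equations

$$x_i^+=x_i-x_i^2(t+\varepsilon^3\gamma_is)\ \ (i\le3),\qquad x_4^+=x_4+x_4^2(t-s),\qquad x_5^+=x_5+x_5^2s.\tag{5.2}$$

If $x>0$ and $x^+$ both satisfy (5.1), these equations say that $x^+=x-td$. So they describe an iteration if, in addition, $t>0$ and $\min x_i^+/x_i=\kappa$. We construct points $x^{(0)},\dots,x^{(L+1)}$ linked by (5.2) with parameters $t_k,s_k$, and then arrange (5.1).

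Choose $R_0>3$ so close to $3$ that $v_1$, $v_2$ and the fixed point $v_3=1-1/R_0$ of $F(v)=R_0v(1-v)$ are all less than $\lambda$. This is possible because all three tend to $2/3$. In particular $\kappa R_0<1$.

*The last two coordinates.* Start from $x_4=1$ and $x_5=\sigma>0$, and let $t_0,\dots,t_{L-1}$ be small. For $k<L$, choose $s_k$ so that $x_4$ is multiplied by $\kappa$. Choose $s_L$ so that $x_5$ is multiplied by $\kappa$. Define $R$ by $x_5^{(L+1)}=\sigma/R$, and choose $t_L$ so that $x_4^{(L+1)}=1/R$.

Consider first $t_0=\dots=t_{L-1}=0$, and put $\varrho_k=x_5^{(k)}/x_4^{(k)}$. Step $k<L$ multiplies $x_5$ by $1+\lambda\varrho_k$. The product of these factors increases from $1$ to $\infty$ with $\sigma$, so some $\sigma$ gives $R=R_0$. Since $\varrho_k\le\kappa^{L-k}\varrho_L$,

$$0<\log\frac1{\kappa R_0}\le\lambda\sum_{k<L}\varrho_k\le\kappa\varrho_L .$$

Hence $\kappa^Lt_L=1/(R_0\kappa^L)-1-\lambda/\varrho_L$ is positive for large $L$. Fix such an $L$ and the corresponding $\sigma$. From now on, $t_k=\varepsilon p_k$ for $k<L$, and we treat $\varepsilon$ as a real parameter.

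*The first three coordinates.* We choose $x_1^{(0)},x_2^{(0)},x_3^{(0)}$ and $\theta$ so that $x^{(0)}$ satisfies (5.1) and

$$(x_1,x_2,x_3)^{(L+1)}=(x_2,x_1,x_3)^{(0)}/R.\tag{5.3}$$

At $\varepsilon=0$, a solution is $x_i^{(0)}=v_i/t_L$ and $\theta=v_3/(v_1+v_2)$. The Jacobian determinant of these four equations is a nonzero multiple of

$$\big(F'(v_1)F'(v_2)-1\big)\big(F'(v_3)-1\big)=(R_0-3)(R_0+1)(R_0-1)\neq0.$$

So the solution continues analytically in $(\varepsilon,p)$, for $p$ bounded and $\varepsilon$ small.

*The relation (5.1).* Let $E_{j,k}=\sum_{i\le3}\gamma_i\,(x_i^{(k)})^j$. At $\varepsilon=0$ these numbers do not depend on $k\le L$, and $E_{1,k}=0$. Also $E_{2,k}=0$ there, because $v_i^2=v_i-F(v_i)/R_0$. Consequently, at $\varepsilon=0$,

$$t_L^3E_{3,k}=\sum_{i\le3}\gamma_iv_i(v_i-v_3)^2<0.$$

Write this value of $E_{3,k}$ as $-C/2$, with $C>0$. By (5.2),

$$E_{1,k+1}=E_{1,k}-t_kE_{2,k}+O(\varepsilon^3)\qquad(k\le L),$$

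$$E_{2,k+1}=E_{2,k}+C\varepsilon p_k+O(\varepsilon^2)\qquad(k<L).$$

We have $E_{1,0}=O(\varepsilon^2)$ by (5.1), and $E_{2,k}=O(\varepsilon)$. So $E_{1,L}=O(\varepsilon^2)$. By (5.3), $E_{1,L+1}=O(\varepsilon^2)$ as well. The first recurrence with $k=L$ then gives $E_{2,L}=O(\varepsilon^2)$, and the second gives

$$E_{2,k}=-C\varepsilon(p_k+\dots+p_{L-1})+O(\varepsilon^2).$$

After division by $\varepsilon^2$, the condition that step $k<L$ preserves (5.1) is therefore an analytic equation

$$Cp_k(p_k+\dots+p_{L-1})=D_k+O(\varepsilon).$$

Here $D_k>0$ is the increase of $x_5-x_4$ in that step at $\varepsilon=0$.

At $\varepsilon=0$ this system has a positive solution, found in the order $p_{L-1},\dots,p_0$. Its Jacobian is triangular with positive diagonal. Thus it has a positive solution for all small $\varepsilon$, including the reciprocals of large integers. Now (5.1) holds at $x^{(0)},\dots,x^{(L)}$, and it holds at $x^{(L+1)}$ by (5.3).

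For small $\varepsilon$, all the $t_k$ are positive. In each of the first $L$ steps, $x_4$ is multiplied by $\kappa$, $x_5$ increases, and the other slacks change by $O(\varepsilon)$. In the last step, $x_5$ is multiplied by $\kappa$, $x_4$ increases, and the other factors are close to $1-v_i>\kappa$. So all these steps are iterations of the algorithm.

Together they divide the starting point by $R>1$ and exchange $x_1$ with $x_2$. The program is homogeneous and symmetric under this exchange, so the iterates converge to $0$. The remark at the start of section 4 completes the proof. •
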